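# False Hazard Reports in Human-in-the-loop Routing: Tight Price of Anarchy on Identical Draining Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the crowdsourced congestion game of Li and Duan, users choose among one safe path and $N$ risky paths, add congestion to the path they take, and file noisy hazard reports. The known lower bound on the price of anarchy (PoA) of myopic routing rests on a large initial backlog that does not shrink on average. We determine the loss that remains once this is excluded. Our networks start empty, and their identical risky paths drain with a fixed margin and jam with probability at least $\sigma$ per clear slot. Users are Bayesian, and each trip's cost includes the user's own latency increment. Fix $N$, the arrival rate and the report accuracy, and let $\sigma\to0$. With any positive rate of false hazard reports, the myopic PoA over all discount factors is $\Theta\big((\log\frac1\sigma)^{N/(N+1)}\big)$. Without false hazard reports it is bounded. If users see past routes, every informational mechanism has PoA $\Omega\big((\log\log\frac1\sigma)^N\big)$, even with private messages. A simple public mechanism, which withholds a path's reports until a jam there has probability at least one half, matches this bound.

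## I. Introduction

A navigation platform learns road conditions from the drivers it routes, and the same drivers congest the roads they report on. Li and Duan [1], [2] model this loop with one safe path and $N$ risky paths whose hidden states follow Markov chains. For discount factor $\rho$ and arrival probability $\lambda$, they give a lower bound of $1/(1-\rho^{1/\lambda})$ on the PoA of myopic routing. When the transition probabilities fluctuate by $\sigma$, their bound becomes $(1-\sigma\rho^{1/\lambda})/(1-\rho^{1/\lambda})$. They also propose selective information disclosure (SID), which hides both past reports and past routes, and state that its PoA is at most 2.

Both lower bounds use a risky path that starts with a large latency and has mean correlation coefficient one, and both take the reports to be almost perfect. They therefore leave open what happens on roads that clear by themselves, and whether report noise matters. Moreover, past traffic is often visible to drivers, whatever the platform chooses to hide.

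Related work does not settle these points. For exogenous path costs, Li, Courcoubetis and Duan [3] obtain a myopic PoA of $1/(1-\rho)$ and restore efficiency by hiding the history. For simultaneous arrivals, [4] gives a myopic lower bound of 2 and a mechanism based on hiding. For queues, [5] shows that myopic choice and earlier informational mechanisms have infinite PoA, and turns to payments. In the static exploration model of Kremer, Mansour and Perry [6], Bahar, Smorodinsky and Tennenholtz [7] show that full visibility of past actions can prevent efficient exploration. None of these results measures the loss caused by report noise on a path that accumulates backlog.

Our main tool comes from quickest change detection [8]: recognizing a change of rate $\sigma$ takes on the order of $\log(1/\sigma)$ noisy observations. Here each observation is a vehicle that enters the jam. Change detection and changing states have been studied with myopic agents in [9] and [10], where observing does not congest. We borrow the change-of-measure method of [11], [12] and the use of entropy as a budget for learning [13]. Timing the disclosure of news about a Markov state goes back to work such as [14].

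Our contributions are listed below. Throughout, the network starts empty, the risky paths are identical and drain, users are Bayesian, and trips are charged their own increment. Sections II and III make these assumptions precise.

- *Tight PoA of myopic routing.* In Section IV we show that the PoA is $\Theta((\log\frac1\sigma)^{N/(N+1)})$. The upper bound is uniform in $\rho$, so lower bounds that diverge with $\rho$, like those of [1], cannot be extended to these networks. The remaining loss is due to false hazard reports: without them the PoA is bounded.
- *A lower bound for all mechanisms with visible traffic.* In Section V we show that, if users see past routes, every informational mechanism has PoA $\Omega((\log\log\frac1\sigma)^N)$. No constant guarantee like the one stated for SID can be extended to visible traffic.
- *A matching mechanism.* Section V also gives a public mechanism with PoA $O((\log\log\frac1\sigma)^N)$. It never computes the socially optimal policy. Section VI carries the three bounds over to linear path graphs with independent segments.

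## II. System Model

### A. Dynamic Congestion Model

We use the dynamics of [1], with latency measured in units of the increment $\Delta\ell$. In each slot $t=0,1,\dots$, a user arrives independently with probability $\lambda\in(0,1]$ and takes a path $\pi(t)\in\{0,\dots,N\}$. If nobody arrives, $\pi(t)=\emptyset$. With $u_i(t)=\mathbf 1\{\pi(t)=i\}$,

$$\ell_0(t+1)=\alpha\ell_0(t)+u_0(t),\qquad \ell_i(t+1)=\alpha_{\theta_i(t)}\ell_i(t)+u_i(t)\quad(i\ge1),\tag{1}$$

where $0\le\alpha_L<\alpha<1\le\alpha_H$. All latencies start at zero.

The hidden states $\theta_i(t)\in\{L,H\}$ are independent stationary Markov chains with transition probabilities $a=q_{LH}>0$ and $q=q_{HL}>0$. As in Sections V and VI of [1], the risky paths share their parameters. A *jam* is a maximal run of $H$ slots.

**Definition 1 (Draining instances).** Fix a margin $\eta\in(0,1]$. The class $\mathcal I(\sigma)$ consists of the instances with $a\ge\sigma$ and

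$$\alpha_L+\frac{\alpha_H-1}{q}\le1-\eta.\tag{2}$$

Condition (2) says that the fraction of backlog removed in a clear slot exceeds, by $\eta$, the growth rate in a jam times the mean jam length.

A floor on $a$ arises naturally from the fluctuations in [1, Sec. VI]. Suppose the transition probabilities are redrawn in each slot, uniformly within distance $2\sigma\le 1$ of fixed values and inside $[0,1]$. If the draws are unobserved, the states form a static chain with $a\ge\sigma$. We do not treat observed draws.

### B. Crowdsourcing Model

A user on risky path $i$ reports a hazard with probability $p_H$ if $\theta_i(t)=H$ and with probability $p_L$ otherwise. Reports are independent given the states. Except in Proposition 2, we assume $0<p_L<p_H<1$.

The platform's history $\mathcal F_t$ consists of the routes and reports before slot $t$. Its hazard belief is $x_i(t)=\Pr(\theta_i(t)=H\mid\mathcal F_t)$. We write $x_i'(t)$ for the belief after the report of slot $t$.

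We treat $N,\lambda,\eta,p_L,p_H$ as fixed. Constants hidden in $O,\Omega,\Theta,\lesssim,\gtrsim$, and the meaning of "small $\sigma$", depend on these alone.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $B=1/(1-\alpha)$ | Upper bound on the safe path's latency |
| $T=1/q$ | Mean length of a jam |
| $\xi=a/q,\quad\bar x=\xi/(1+\xi)$ | Stationary odds and probability of state $H$ |
| $\tau_n=\min\{B,T,n\}$ | Latency scale over $n$ slots |
| $K=\ln(e/\sigma)$ | Scale of the detection delay |
| $d=p_H-p_L,\quad\Lambda=p_H/p_L$ | Report accuracy |

## III. Problem Formulations for Selfish and Socially Optimal Routing

### A. Socially Optimal Policy

A *policy* chooses each arrival's path from $\mathcal F_t$ and independent randomness. Its expected cost in slot $t$, its $n$-slot cost and its discounted cost are

$$c_t=\mathbb E\sum_{i=0}^Nu_i(t)\big(1+\ell_i(t)\big),\qquad S_n=\sum_{t<n}c_t,\qquad C=\sum_{t\ge0}\rho^tc_t.$$

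Let $C^*$ be the infimum of $C$ over all policies. Summation by parts gives

$$(1-\rho)C=\sum_{n\ge1}(1-\rho)^2n\rho^{n-1}\,\frac{S_n}{n},\tag{3}$$

which is a weighted average of the numbers $S_n/n$.

Unlike [1], we charge each user his own increment. This adds $\lambda/(1-\rho)$ to the cost of every policy and changes no decision. Our lower bounds on cost ratios therefore also hold without the charge. Our upper bounds need it.

**Lemma 1.** For every policy and every $n\ge1$, $S_n\gtrsim n(1+\bar x^N\tau_n)$.

Appendix A contains the proof. The second term accounts for the periods in which all risky paths are jammed together.

### B. Selfish Routing

An *informational mechanism with visible traffic* sends public or private messages that depend on $\mathcal F_t$ and on independent randomness. It makes no payments. A user knows the instance, the mechanism, the slot $t$, the past routes and the messages addressed to him. In an *equilibrium*, each user takes a path of least conditional expected latency. Every equilibrium is a policy. The *myopic policy* is the equilibrium in which all reports are published.

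Conditional expectations are exact in this paper. In [1], the latency estimate is updated by multiplying the conditional means of the coefficient and of the latency. These two variables are correlated when jams persist, so that recursion differs from the conditional expectation of (1). We make no claim about users who follow it.

For a mechanism, $\mathrm{PoA}(\sigma)$ is the supremum of $C/C^*$ over instances in $\mathcal I(\sigma)$, discount factors $\rho\in(0,1)$ and equilibria.

## IV. Myopic Policy Versus Social Optimum: Tight PoA

Both of our lower bounds use the following family in $\mathcal I(\sigma)$. In it, a jam freezes the backlog and a clear slot removes it.

**Definition 2 (Slow-jam instances).** A slow-jam instance has $\alpha_L=0$, $\alpha_H=1$ and $a=\sigma$, and its parameters $B,T$ are integers with $2\le B\le1/\sigma$ and $\sigma^{-7/8}\le T\le1/\sigma$.

**Lemma 2.** For small $\sigma$ and $\rho\ge1-\sigma^2$, every slow-jam instance has $(1-\rho)C^*\lesssim1+B\xi^N$.

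Appendix B proves this with a planner that monitors the path in use and occasionally retests the others.

We next show that no policy can use a path regularly without overloading it during jams. Put

$$k=\left\lfloor\frac{\ln(1/\sigma)}{2\ln\Lambda}\right\rfloor=\Theta(K).$$

For a given risky path, define the *overload event*

$$O_t=\{\theta(t)=H,\ \ \ell(t)\ge k,\ \text{ and the path is used during }[t-2T,t)\}.$$

**Lemma 3.** Take a slow-jam instance with small $\sigma$, any policy and any $t\ge2T$. The expected number of users of the path during $[t-2T,t-T)$ is at most

$$T\left(2\xi+\frac{16\Pr(O_t)}{\xi}\right).$$

The proof is in Appendix C. Fewer than $k$ reports cannot reliably distinguish a new jam from a run of false reports. A policy that gives up on a path so early must also give up on it when it is clear.

**Proposition 1.** Take a slow-jam instance with small $\sigma$ and $\xi\le\lambda/(16N)$. Suppose a policy satisfies, on every risky path and for every integer $g\ge1/\sigma$,

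$$\frac1g\sum_{j=2}^{g+1}\Pr(O_{jT})\le\frac{\lambda\xi}{128N}.\tag{4}$$

Then $C/C^*\gtrsim B/(1+B\xi^N)$ for every $\rho\in[1-\sigma^2,1)$.

Appendix D derives this from Lemmas 2 and 3. It leads to our first main result.

**Theorem 1.** For $0<p_L<p_H<1$, the myopic policy on $\mathcal I(\sigma)$ has

$$\mathrm{PoA}^{(m)}(\sigma)=\Theta\big(K^{N/(N+1)}\big)\qquad\text{as }\sigma\to0.$$

For each small $\sigma$, a single instance gives the lower bound for all $\rho\in[1-\sigma^2,1)$ and all tie-breaking rules.

The proof occupies Appendices E and F. Myopic users keep each risky path's expected latency at $O(B)$. By Lemma 3, a path in regular use has mean latency $\Omega(\xi K)$. So if $\xi K$ is much larger than $B$, users largely abandon the risky paths, although each is clear almost all the time. The planner needs the safe path only for a fraction $O(\xi^N)$ of the time. Balancing $B\approx\xi K$ against $B\xi^N\approx1$ gives the exponent.

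The exponent increases with $N$, so in this class extra risky paths make the worst case worse. It does not depend on $p_L$ as long as $p_L>0$. At $p_L=0$ the behavior changes.

**Proposition 2.** If $p_L=0<p_H<1$, the myopic policy on $\mathcal I(\sigma)$ has $\mathrm{PoA}^{(m)}(\sigma)=O(1)$, uniformly in $\sigma$.

This is also proved in Appendix F. Missed hazards alone cost only a constant factor.

## V. Confirmed Alarm Disclosure

A platform can hide weak evidence to keep users from overreacting. We first bound how much any such design can achieve.

**Theorem 2.** Let $0<p_L<p_H<1$. For each small $\sigma$ there is an instance in $\mathcal I(\sigma)$ on which

$$C/C^*\gtrsim(\ln K)^N$$

for every $\rho\in[1-\sigma^2,1)$, every informational mechanism with visible traffic, and every equilibrium.

See Appendix G for the proof. To keep a path in use, the mechanism must let about $K$ users enter a constant fraction of its jams. The first user to return after a pause knows that he is the first. He will not usually return until the chance that this backlog survives is polynomially small in $K$. The path then stays idle for about $\ln K$ mean jam lengths.

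The following mechanism loses no more than this.

**Definition 3 (Confirmed Alarm Disclosure, CAD).** At the end of slot $t$, for each risky path $i$, the platform publishes all withheld reports of that path if $x_i'(t)\ge1/2$. Otherwise it publishes nothing about that path.

CAD needs only the hazard beliefs. Users know the rule, draw the correct inference from silence, and choose selfishly.

**Theorem 3.** Let $0<p_L<p_H<1$. On every instance in $\mathcal I(\sigma)$ and for every $\rho\in(0,1)$, every equilibrium of CAD satisfies

$$C/C^*\lesssim(1+\ln K)^N.$$

Hence the best PoA on $\mathcal I(\sigma)$ of an informational mechanism with visible traffic is $\Theta((\log\log\frac1\sigma)^N)$ as $\sigma\to0$.

Appendix H gives the proof. Its main step shows that, given silence, the expected backlog added since the last publication is bounded by a constant, however users have been routed.

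## VI. Extension to Linear Path Graphs

Following [1], place several parallel networks in series. We assume that the segments have independent states and report noise, and that each belongs to $\mathcal I(\sigma)$. A user crosses all segments in his arrival slot, takes one path in each, and pays the sum of the segment costs.

**Corollary 1.** Theorems 1–3 hold for these linear path graphs, with constants independent of the number of segments.

The short proof is in Appendix I.

## VII. Conclusion

On initially empty networks of identical draining paths, the loss from selfish routing is bounded uniformly in the discount factor. It is governed by the number of reports needed to confirm a jam. Full disclosure loses a power of that number. With visible traffic, the best mechanism loses a power of its logarithm, and CAD achieves this order.

The results are asymptotic, and we have not optimized the constants. Matching upper bounds for heterogeneous paths, and the dependence on the margin as $\eta\to0$, remain open.

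## Appendix A: Proof of Lemma 1

Clearly $S_n\ge\lambda n$. Let $m=\lfloor\tau_n\rfloor$, and take $\lfloor n/m\rfloor\ge n/(2m)$ disjoint windows of $m$ slots in $[0,n)$. Since $m\le B$ and $m\le T$, both $\alpha^{m-1}$ and $(1-q)^{m-1}$ are at least $1/e$.

All risky paths are therefore in state $H$ throughout a given window with probability at least $(\bar x/e)^N$. On that event, $j$ users who take the same path in the window pay at least

$$j+\frac{j(j-1)}{2e}\ge\frac{j^2}{2e}.\tag{5}$$

By Cauchy–Schwarz, $A$ arrivals in the window pay at least $A^2/(2e(N+1))$. The number $A$ is independent of the states, and $\mathbb EA^2\ge\lambda^2m^2$. Summing over the windows gives $S_n\gtrsim n\bar x^Nm$. ∎

## Appendix B: Proof of Lemma 2

Divide time into frames of $m=\lceil\sigma^{-1/8}\rceil$ slots, and let $W=\lceil\sigma^{-5/8}\rceil$. All risky paths are initially open. In each frame, send every arrival to the open risky path of lowest index, or to the safe path if none is open. If the frame brings more than $\lambda m(p_H+p_L)/2$ hazard reports, close that risky path for the next $W$ frames.

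Draw a potential report in advance for each path and slot. Call a frame *misleading* for a path if the path's state is constant during the frame, but the count it would produce lies on the wrong side of the threshold. Given the states, Hoeffding's inequality bounds the probability of this by $\varepsilon=\exp(-m\lambda^2d^2/2)$. This is smaller than any fixed power of $\sigma$.

*Safe path.* It is used in a frame only if every risky path visited $H$ during the previous $W$ frames, or one of those frames was misleading for some path. Since $\xi\ge\sigma^{1/8}$, this has probability at most

$$(\xi+\sigma Wm)^N+NW\varepsilon\lesssim\xi^N.$$

The latency there is at most $B$.

*Risky paths.* The latency at slot $t$ is at most 1 plus the number of users so far in the jam containing slot $t-1$, if there is one. So a jam entered by $U$ users causes extra cost at most $1+\dots+U\le U^2$.

If the jam has length $D$ and contains no misleading frame, every full frame used within it closes the path. Then $U\le3m+D/W$. Since $D$ is geometric with mean $T\le1/\sigma$,

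$$\mathbb EU^2\le18m^2+2\,\mathbb ED^2/W^2+\varepsilon\,\mathbb ED^3\lesssim\sigma^{-3/4}.$$

On each path, the expected number of jams that begin before slot $n$ is at most $1+\sigma n$. Altogether $S_n\lesssim n(1+B\xi^N)+\sigma^{-3/4}$. The lemma follows from (3) and $1-\rho\le\sigma^2$. ∎

## Appendix C: Proof of Lemma 3

Let $I=[t-2T,t-T)$. For $s\in I$, define four events:

- $U_s$: the path is used in slot $s$ and $\theta(s)=L$.
- $F_s$: the path is used fewer than $k$ times in slots $s+1,\dots,s+T$.
- $J_s$: the state is $H$ in all slots $s+1,\dots,t$.
- $A_s$: the state is $L$ in all slots $s+1,\dots,s+T$.

By the Markov property,

$$\Pr(J_s\mid U_s)\ge\sigma(1-1/T)^{2T}\ge\sigma/16,\qquad\Pr(A_s\mid U_s)=(1-\sigma)^T\ge1/4.$$

Condition on $U_s\cap J_s$ or on $U_s\cap A_s$. The process through slot $s$ has the same law in both cases. Over the next $T$ slots, the two laws of the platform's observations differ only in the reports from this path. On $F_s$ there are fewer than $k$ such reports, each with likelihood ratio at most $\Lambda$. Hence

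$$\Pr(F_s\mid U_s\cap J_s)\le\Lambda^k\Pr(F_s\mid U_s\cap A_s)\le4\Lambda^k\Pr(F_s\mid U_s).$$

If $U_s\cap F_s$ occurs, then $s$ is one of the last $k$ uses of the path in $I$. So $\sum_{s\in I}\Pr(U_s\cap F_s)\le k$.

The events $(U_s\cap J_s)\setminus F_s$ are disjoint, because each makes $s$ the last $L$ slot before $t$. Each of them implies $O_t$. Therefore

$$\Pr(O_t)\ge\frac{\sigma}{16}\Big(\sum_{s\in I}\Pr(U_s)-4k\Lambda^k\Big).$$

The expected number of uses in state $H$ during $I$ is at most $\xi T$. For small $\sigma$, we also have $4k\Lambda^k\le4k\sigma^{-1/2}\le\sigma^{-3/4}\le\xi T$. The claim follows because $1/\sigma=T/\xi$. ∎

## Appendix D: Proof of Proposition 1

Let $n\ge\sigma^{-2}$ and $g=\lceil n/T\rceil$, so that $g\ge1/\sigma$ and $gT\le2n$. Sum Lemma 3 over $t=2T,\dots,(g+1)T$ and use (4). The expected number of users of each risky path before slot $n$ is at most

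$$2n\Big(\frac{\lambda}{8N}+\frac{\lambda}{8N}\Big)=\frac{\lambda n}{2N}.$$

So the safe path receives at least $\lambda n/2$ users in expectation.

Cut $[0,n)$ into at most $2n/B$ windows of length at most $B$. Bound (5) holds on the safe path in each window. By convexity,

$$S_n\ge\frac{(\lambda n/2)^2}{2e\cdot2n/B}\gtrsim nB.$$

For $\rho\ge1-\sigma^2$ and small $\sigma$, the horizons $n<\sigma^{-2}$ have total weight at most $3/4$ in (3). Thus $(1-\rho)C\gtrsim B$, and Lemma 2 completes the proof. ∎

## Appendix E: A Product Bound for Theorems 1 and 3

This appendix covers both full disclosure and CAD. Fix $n$ and write $\tau=\tau_n$. Let $\mathcal G_t$ be the public history and $M(t)=\min_{0\le i\le N}\mathbb E[\ell_i(t)\mid\mathcal G_t]$. Then $c_t=\lambda(1+\mathbb EM(t))$. By Lemma 1 and (3), to prove $C\lesssim\Gamma C^*$ for some $\Gamma\ge1$, it suffices to show for every $n$ that

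$$\mathbb EM(t)\lesssim\Gamma\,(1+\bar x^N\tau)\qquad(t<n).\tag{6}$$

### A. Reduction to Rare, Long Jams

Put $v=\alpha_L+\eta/2$ and $\gamma=\eta q/2$, and define weights $\omega(H)=1$ and $\omega(L)=v$. Condition (2) gives

$$v\le1-\eta/2,\qquad\alpha_H\le1+q(1-v-\eta/2),\qquad\alpha_L\le(1-\eta/2)v.\tag{7}$$

Hence $\alpha_H(1-q(1-v))\le1-\gamma$, and in both states

$$\alpha_{\theta(t)}\,\mathbb E[\omega(\theta(t+1))\mid\theta(t)]\le(1-\gamma)\,\omega(\theta(t)).\tag{8}$$

It follows that every risky path has $\mathbb E\ell_i(t)\le1/(v\gamma)\lesssim T$. Also $\ell_0(t)\le\min\{B,n\}$. So

$$\mathbb EM(t)\lesssim\tau.\tag{9}$$

This proves (6) with $\Gamma=1$ if $q>1/2$ or $\xi>\eta^2/32$. In the upper-bound proofs we may therefore assume

$$q\le1/2,\qquad\xi\le\eta^2/32.\tag{10}$$

In particular, $\sigma\le a\le q$ and $a+q\le1$. Both mechanisms have two properties.

**(P1)** Given the public history, the risky paths, each with its states and reports, are independent. Each has the law obtained by holding its usage sequence fixed and conditioning on its own announcements, including silence. Indeed, choices depend only on public data and independent randomness, so the likelihood factorizes over paths. The same holds for the platform's history, with reports in place of announcements.

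**(P2)** Whenever a path's belief is at least $1/2$, at the start of a slot or after the announcement, all its reports are public. For CAD this holds because $x(0)<1/2$, and $x'(t)<1/2$ implies $x(t+1)=a+(1-a-q)x'(t)<1/2$.

### B. Splitting the Backlog

Fix a risky path and drop its index. We maintain three *loads*, all initially zero: a base load $e^0$, a confirmed load $e^c$ and a pending load $e^p$. Below, $x$ always denotes the platform's current belief. Each slot has four steps.

1. *Loading.* Add $q\mathbf 1\{\theta=H\}$ to $e^0$. If the path is used, add $\mathbf 1\{\theta=H\}$ to $e^c$ when $x\ge1/2$, and to $e^p$ otherwise.
2. *Report.* The platform receives the report, if any, and makes its announcement.
3. *Transfer.* If now $x\ge1/2$, move all of $e^p$ into $e^c$.
4. *Evolution.* Multiply all loads by $\alpha_\theta$, and let the state make its transition.

Let $b=1/(1-\alpha_L)\le1/\eta$. We have $\alpha_Lb+1=b$ and $(\alpha_H-1)b\le q$. Induction then gives, at the start of each slot,

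$$\ell\le b+e^0+e^c+e^p,\qquad e^c+e^p\le\alpha_H\ell\le2\ell.\tag{11}$$

For a load $e$, define

$$z=\mathbb E[\omega(\theta)e\mid\mathcal F],\qquad r=\mathbb E[e\mid\mathcal F,\theta=H],\qquad Z=\mathbb E[z\mid\mathcal G],$$

where $\mathcal F$ and $\mathcal G$ are the current histories. Superscripts indicate the load.

Given the current state, a report is independent of the load. So Step 2 leaves $r$ unchanged, and it preserves $x$, $z$ and $Z$ in expectation. By (8), Step 4 multiplies $z$ and $Z$ by at most $1-\gamma$. Moreover,

$$xr\le z\le r.\tag{12}$$

The left inequality is immediate. The right one follows from the invariant $\mathbb E[e\mid\mathcal F,\theta=L]\le r$. Steps 1–3 clearly preserve this invariant, and so does multiplication by $\alpha_\theta$. After the transition, both conditional means are mixtures of the previous two. The mixture for state $H$ puts at least as much weight on the previous state $H$, because $(1-q)(1-a)\ge qa$.

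### C. The Product Bound

**Lemma 4.** Assume (10). Let $\delta\in(0,1]$. Let $\psi$ be concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(sz)\le s^\delta\psi(z)$ for $s\in[0,1]$. Put $R=2\tau+K$ and let $\mu\ge2\psi(R)/R$. Then at the start of each slot $t<n$,

$$\mathbb E\prod_{i=1}^N\big(\psi(Z_i^c)+\mu Z_i^p+Z_i^0\big)\lesssim\left(\frac{\xi\,(\psi(R)+\mu K+1)}{\delta}\right)^{N}.$$

*Proof.* Let $h$ be the binary entropy in nats. For one path, define

$$D=x\big(\psi(R)-\psi(r^c/2)\big)_+,\qquad\Phi=\psi(Z^c)+\mathbb E\Big[4D+\mu z^p+z^0+\frac{\mu}{d^2}h(x)\ \Big|\ \mathcal G\Big].$$

The term $D$ pays in advance for confirmed load, and the entropy pays for pending load.

*Adding confirmed load.* Suppose $x\ge1/2$, so that $Z^c=z^c$ by (P2). Add to $e^c$ a load that satisfies (12) and has $r$-value $r'$. Let $I=\psi((r^c+r')/2)-\psi(r^c/2)$. By (12) and concavity, $\psi(z^c)$ rises by at most

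$$\psi(r^c/2+r')-\psi(r^c/2)\le2I\le4xI.$$

Meanwhile $4D$ falls by $4x$ times the part of the increment $I$ accrued at arguments below $R$. Above $R$, the slope of $\psi$ is at most $\psi(R)/R$. Hence

$$\psi(Z^c)+4D\ \text{ rises by at most }\ 2xr'\psi(R)/R,\ \text{ and does not rise if }r^c+r'\le2R.\tag{13}$$

We now follow $\Phi$ through slot $t$, conditionally on $\mathcal G_t$ and $\pi(t)$.

*Step 1.* The term $z^0$ rises by $qx$. A use with $x<1/2$ raises $\mu z^p$ by $\mu x$. For a use with $x\ge1/2$, apply (13) with $r'=1$. There are two cases.

- If $\tau=T$, then $R\ge2/q$, and the rise is at most $qx\psi(R)$.
- Otherwise $\ell_0(t)\le\tau$. The user chose this path, so $\mathbb E[\ell\mid\mathcal F]\le\tau$ by (P2). Then (11) gives $r^c\le4\tau$. Thus $r^c+1\le2R$, and there is no rise.

*Step 2.* The terms $D$, $z^p$ and $z^0$ keep their expectations. By Jensen's inequality, $\psi(Z^c)$ and $h(x)$ do not rise in expectation. The expected fall of $h(x)$ after a report is the mutual information between the report and the state. By Pinsker's inequality it is at least $2d^2x(1-x)$. For $x<1/2$ this is at least $d^2x$, which cancels the rise $\mu x$ from Step 1.

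*Step 3.* A transfer removes $\mu z^p\ge2xr^p\psi(R)/R$. By (13), $\Phi$ does not rise.

*Step 4.* A superscript $+$ denotes the new value. The terms $\psi(Z^c)$, $z^p$ and $z^0$ are multiplied by at most $(1-\gamma)^\delta\le1-\gamma\delta$.

Next, $(r^c)^+\ge(1-q)xr^c/x^+$ and $(1-q)x\le x^+\le(1-q)x+a$. Concavity gives $x^+\psi((r^c)^+/2)\ge(1-q)x\,\psi(r^c/2)$. Hence

$$D^+\le(1-q)D+a\psi(R).$$

The chain rule for entropy, together with $h(y)\le y\ln(e/y)$, gives

$$h(x^+)\le h(x)+xh(q)+h(a)\le h(x)+K(qx+a).$$

Gibbs' inequality gives $h(x)\le x\ln\frac1a+\ln\frac1{1-a}\le Kx+2a$. Combining the two,

$$h(x^+)\le(1-q)h(x)+2K(qx+a).\tag{14}$$

*One path.* Let $X=\mathbb E[x\mid\mathcal G]$ and $A=4\psi(R)+2\mu K/d^2+1$. The four steps give

$$\mathbb E[\Phi(t+1)\mid\mathcal G_t,\pi(t)]\le(1-\gamma\delta)\Phi(t)+A(qX(t)+a).$$

Set $\Psi=\Phi+2AX$ and $\beta=8A\xi/(\eta\delta)$. The conditional mean of $X(t+1)$ is at most $(1-q)X(t)+a$. Also $\gamma\delta\le q/2$ and $3Aa\le\gamma\delta\beta$. Therefore

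$$\mathbb E[\Psi(t+1)\mid\mathcal G_t,\pi(t)]\le(1-\gamma\delta)\Psi(t)+\gamma\delta\beta.\tag{15}$$

Since $h(\bar x)\le K\xi+2a\le2K\xi$, we also have $\Psi(0)\le3A\xi\le\beta$.

*All paths.* We claim that $\mathbb E\prod_{i\in P}\Psi_i(t)\le\beta^{|P|}$ for every set $P$ of risky paths. This holds at $t=0$. Given $\mathcal G_t$ and $\pi(t)$, only the used path has a random $\Psi_i(t+1)$, by (P1) and (P2). So (15) gives

$$\mathbb E\prod_{i\in P}\Psi_i(t+1)\le\mathbb E\prod_{i\in P}\big((1-\gamma\delta)\Psi_i(t)+\gamma\delta\beta\big).$$

Expanding the product and applying the claim at time $t$ bounds this by $\beta^{|P|}$. Take $P=\{1,\dots,N\}$ to finish. ∎

## Appendix F: Proofs of Theorem 1 and Proposition 2

### A. Lower Bound

On a slow-jam instance, let $\hat\ell(t)=\mathbb E[\ell(t)\mid\mathcal F_t]$ for a risky path. We claim that $\hat\ell(t)\le\Lambda B+1$ under the myopic policy.

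If the path is unused in slot $t$, then $\hat\ell(t+1)\le\hat\ell(t)$. If it is used, then $\hat\ell(t)\le\ell_0(t)\le B$, and after a report $y$,

$$\hat\ell(t+1)=1+\mathbb E[\ell(t)\mathbf 1\{\theta(t)=H\}\mid\mathcal F_t]\,\frac{\Pr(y\mid H)}{\Pr(y\mid\mathcal F_t)}\le1+\Lambda B.$$

This proves the claim. Markov's inequality then gives $\Pr(O_t)\le2\Lambda B/k$. Choose

$$B=\left\lfloor\Big(\frac{\lambda k}{256N\Lambda}\Big)^{N/(N+1)}\right\rfloor,\qquad T=\left\lceil\frac{B^{-1/N}}{\sigma}\right\rceil.$$

For small $\sigma$ this is a slow-jam instance with $B^{-1/N}\le\xi\le2B^{-1/N}\le\lambda/(16N)$. It satisfies (4), because

$$\frac{2\Lambda B}{k}\le\frac{2\Lambda B^{1+1/N}}{k}\,\xi\le\frac{\lambda\xi}{128N}.$$

Since $B\xi^N\le2^N$, Proposition 1 gives $C/C^*\gtrsim B\gtrsim K^{N/(N+1)}$.

### B. Upper Bound

Assume (10). Put $y=1+\xi K$, and apply Lemma 4 with

$$\psi(z)=\min\{z,\ y^{1-1/N}z^{1/N}\},\qquad\delta=1/N,\qquad\mu=2.$$

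Let $Z=\min_i(Z_i^0+Z_i^c+Z_i^p)$. By (11), $M\lesssim1+Z$. Since $\psi$ is subadditive and $\psi(z)\le z$, the product in Lemma 4 is at least $\psi(Z)^N$. We also have

$$Z\le y+\psi(Z)^N/y^{N-1},\qquad\psi(R)\le2\psi(\tau)+K,\qquad\psi(\tau)^N\le y^{N-1}\tau.$$

Hence

$$\mathbb EM\lesssim y+\xi^N\tau+\frac{(\xi K)^N}{y^{N-1}}\lesssim1+\xi^N\tau+\xi K.$$

By (9), the last term may be replaced by

$$\min\{\tau,\xi K\}\le\tau^{\frac1{N+1}}(\xi K)^{\frac N{N+1}}=K^{\frac N{N+1}}(\xi^N\tau)^{\frac1{N+1}}.$$

Since $\xi\le2\bar x$, this proves (6) with $\Gamma=K^{N/(N+1)}$. ∎

### C. Proof of Proposition 2

Let $p_L=0$, and take conditional means given a null event to be zero. In Lemma 4, replace $h(x)$ by $x(1-x)$, $d^2$ by $p_H/4$, and $K$ by 1. The proof used only three facts about the concave function $h$, and all three still hold.

1. A report lowers $x(1-x)$ in expectation by the variance of the posterior. The posterior equals 1 with probability $xp_H$. So for $x<1/2$ the variance is at least $xp_H/4$.
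2. Inequality (14) holds with $K=1$, because $x(1-x)$ is 1-Lipschitz and at most $x$.
3. The initial value is at most $\xi$.

The argument of Part B now gives (6) with $\Gamma=1$. ∎

## Appendix G: Proof of Theorem 2

Let $w=\lfloor\frac14\log_2k\rfloor=\Theta(\ln K)$, and take the slow-jam instance with

$$B=w^N,\qquad T=\left\lceil\frac{640N}{\lambda w\sigma}\right\rceil.$$

For small $\sigma$ we have $640N/(\lambda w)\le\xi\le\lambda/(16N)$ and $B\xi^N=O(1)$. By Proposition 1, it suffices to verify (4).

Fix a risky path and a slot $t$. Let $\nu$ be the first slot at or after $t$ in which the path is used. The user in slot $s$ sees the past routes and knows his own choice, so he knows whether $\nu=s$. He could instead take the safe path, whose latency is at most $B$. Thus $\mathbb E[\ell(s)\mathbf 1\{\nu=s\}]\le B\Pr(\nu=s)$. Summing over $s$,

$$\mathbb E[\ell(\nu)\mathbf 1\{\nu<\infty\}]\le B.\tag{16}$$

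Let $E_t=O_t\cap\{\nu\le t+wT\}$. No report from this path arrives during $[t,\nu)$. So, given $O_t$, the time $\nu$ is independent of the path's states after slot $t$. The jam lasts through slot $t+wT$ with probability $(1-1/T)^{wT}\ge4^{-w}\ge k^{-1/2}$. In that case $\ell(\nu)\ge k$ on $E_t$. By (16),

$$\Pr(E_t)\le B/\sqrt k.$$

On $O_t\setminus E_t$, the path is unused throughout $[t,t+wT]$. Then $O_{t+jT}$ fails for $2\le j\le w$. So among any $w$ consecutive multiples of $T$, the event $O_t\setminus E_t$ occurs at most twice. For $g\ge1/\sigma$ and small $\sigma$,

$$\frac1g\sum_{j=2}^{g+1}\Pr(O_{jT})\le\frac{B}{\sqrt k}+\frac{2\lceil g/w\rceil}{g}\le\frac5w\le\frac{\lambda\xi}{128N}.$$

This is (4), and so $C/C^*\gtrsim w^N$. ∎

## Appendix H: Proof of Theorem 3

We assume (10) and use the notation of Appendix E.

### A. The Pending Load Is Bounded

We show that $Z^p(t)\lesssim1$ after every public history of CAD.

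Fix such a history. Let $s$ be the slot following the last slot before $t$ with $x'\ge1/2$, or $s=0$ if there is none. Then $e^p(s)=0$. By (P1), we may condition on the reports before $s$ and hold the usage sequence fixed. Define the silence events

$$Q_j=\{x'(m)<1/2\text{ for all }s\le m<j\}.$$

Then $Z^p(t)=\mathbb E[z^p(t)\mid Q_t]$.

On $Q_t$, the pending load is a sum of loads $e_j$. There is one for each use $j\in(s,t)$, and one for a use at $s<t$ if $x(s)<1/2$. Here $e_j$ is $\mathbf 1\{\theta(j)=H\}$ carried forward by Step 4. Fix such a $j$, and let $n_j$ be the number of uses in $[j,t)$.

*Decay of the load under silence.* Let $\varepsilon=\eta/4$. Define

$$g_H=\mathbb E[e_j\mathbf 1\{\theta=H\}\mid\mathcal F],\qquad g_L=\mathbb E[e_j\mathbf 1\{\theta=L\}\mid\mathcal F],\qquad Y_j=x^{-\varepsilon}g_H+vg_L.$$

The quantity $Y_j$ is at least the $z$-value of $e_j$. Just after loading, $Y_j=x^{1-\varepsilon}\le1$.

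A report preserves $g_L$ in expectation. Since $x^{-\varepsilon}g_H=x^{1-\varepsilon}r$, the report multiplies the expectation of the first term by

$$\sum_{y\in\{0,1\}}P_x(y)^{\varepsilon}P_1(y)^{1-\varepsilon},$$

where $P_x$ is the law of a report under belief $x$. For $x\le1/2$ we have $P_x\ne P_1$. By Hölder's inequality and compactness, this factor is at most a constant $\kappa_0<1$.

In Step 4,

$$g_H^+=\alpha_H(1-q)g_H+\alpha_Lag_L,\qquad g_L^+=\alpha_Hqg_H+\alpha_L(1-a)g_L,$$

and $x^+\ge\max\{(1-q)x,a\}$. Hence

$$\begin{aligned}Y_j^+&\le\alpha_H\big[(1-q)^{1-\varepsilon}+vq\big]x^{-\varepsilon}g_H+\alpha_L\big[a^{1-\varepsilon}+v\big]g_L\\&\le(1-\eta q/4)\,x^{-\varepsilon}g_H+(1-\eta/2)\,vg_L.\end{aligned}$$

The last step uses (7), the bound $(1-q)^{1-\varepsilon}\le1-(1-\varepsilon)q$, and $a^{1-\varepsilon}\le\sqrt a\le\eta/2$.

Put $\kappa=\max\{\kappa_0,1-\eta/4\}$. While the silence lasts, each slot from $j$ onward starts with $x<1/2$. Iterating gives

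$$\mathbb E[Y_j(t)\mathbf 1_{Q_t}]\le\kappa^{n_j}(1-\eta q/4)^{t-j}\Pr(Q_j).\tag{17}$$

*Probability of silence.* Let $V=1-2x$. On $Q_j$, the report in slot $j$ shows no hazard with probability at least $1-p_H$, and then $V\ge d/2$. Step 4 gives $V^+\ge(1-2a)V$, because $q\ge a$. Later reports preserve $V$ in expectation. The silence ends only when $V\le0$, so discarding those outcomes cannot lower the expectation. Therefore

$$\Pr(Q_t)\ge\mathbb E[V(t)\mathbf 1_{Q_t}]\ge\tfrac12(1-p_H)\,d\,(1-2a)^{t-j}\Pr(Q_j).\tag{18}$$

By (10), $2a\le\eta q/4$. Dividing (17) by (18) gives $\mathbb E[Y_j(t)\mid Q_t]\lesssim\kappa^{n_j}$. The $n_j$ are distinct positive integers, so summing over $j$ gives $Z^p(t)\lesssim1$.

### B. The Confirmed Load

Apply Lemma 4 with

$$\delta=\frac1{N+\ln K},\qquad\psi(z)=\min\big\{z,\ z^{1/N},\ \tau^{1/N}(z/\tau)^\delta\big\},\qquad\mu=\frac{2\psi(R)}R.$$

Each of the three functions in $\psi$ is a concave power with exponent at least $\delta$, so the hypotheses hold. Moreover, $\psi(R)\le\tau^{1/N}(3K)^\delta\le3e\,\tau^{1/N}$ and $\mu K\le2\psi(R)$.

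Let $Z_i=Z_i^c+Z_i^0$ and $Z=\min_iZ_i$. By (11) and Part A, $M\lesssim1+Z$. We have $\min\{Z,\tau\}\le1+\psi(Z)^N$, and the product in Lemma 4 is again at least $\psi(Z)^N$. Hence

$$\mathbb E\min\{Z,\tau\}\lesssim1+\xi^N\tau\,(N+\ln K)^N.\tag{19}$$

If $\tau=\min\{B,n\}$, then $M\le\tau$. So $M\lesssim1+\min\{Z,\tau\}$, and (19) suffices.

If $\tau=T$, we use

$$Z\le\min\{Z,\tau\}+T\prod_i(Z_i/T).$$

The load $e_i^c+e_i^0$ is at most the load $\bar e_i$ that receives $2\cdot\mathbf 1\{\theta_i=H\}$ in every slot. The latter depends only on the states of path $i$, and (8) gives $\mathbb E[\omega(\theta_i)\bar e_i]\le2\bar x/\gamma$. By (P1) and the independence of the chains,

$$\mathbb E\prod_iZ_i=\mathbb E\prod_i\omega(\theta_i)(e_i^c+e_i^0)\le(4\bar xT/\eta)^N.$$

So the extra term has expectation $O(\bar x^N\tau)$.

In both cases (6) holds with $\Gamma=(1+\ln K)^N$. The last sentence of the theorem follows from Theorem 2. ∎

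## Appendix I: Proof of Corollary 1

Costs add over segments, and a user's best route consists of a best path in each segment. From the viewpoint of one segment, the states and report noise of the others are independent randomness. So every policy induces a policy on each segment, and $C^*$ is the sum of the segment optima.

Likewise, every equilibrium induces on each segment an equilibrium of a mechanism with visible traffic. Under full disclosure or CAD, the other segments can affect only tie-breaking, and (P1) and (P2) still hold. The upper bounds follow by summing over segments. For the lower bounds, place the same slow-jam instance on every segment and sum. ∎
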